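\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limit points of a self-adaptive stochastic gradient algorithm\\ and applications to linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithm SGDA of Thang and Hai accepts every stochastic gradient step and reduces the step-size by a fixed factor whenever a sampled Armijo test with parameter $\sigma$ fails. We determine its long-run behavior for linear regression with features $a$ and Gaussian noise of variance $s^2$. If $\PP(\|a\|^2>T)=e^{-(\gamma+o(1))T}$, then almost surely the set of limit points of the iterates is exactly the Euclidean ball of radius $s\sqrt{2(1-\sigma)\gamma}$ around the solution. A mild regularity condition is needed when $\gamma=0$. The radius does not depend on the initial step-size, the reduction factor or the batch size. Thus the iterates are dense in the whole space for bounded features, while for features with heavier than Gaussian tails they converge, without interpolation and without a prescribed decay of the step-size. For Gaussian features with any covariance, the objective values satisfy $\limsup f(x^k)=(2-\sigma)\min f$. We also find the exact rate exponent for polynomial tails, and show that averaging the iterates gives an asymptotically efficient estimator for every choice of the parameters.

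\medskip\noindent
\textbf{Keywords} stochastic gradient descent $\cdot$ self-adaptive step-sizes $\cdot$ Armijo condition $\cdot$ limit points $\cdot$ heavy tails

\smallskip\noindent
\textbf{Mathematics Subject Classification} 90C15 $\cdot$ 62L20 $\cdot$ 60F15 $\cdot$ 93E35
\end{abstract}

\section{Introduction}

Stochastic gradient methods are the standard tool for minimizing an expected loss. When the noise does not vanish at the solution, their step-sizes must tend to zero, and the speed of this decay is usually fixed in advance. A large body of work therefore seeks rules that choose the step-size from the observed data.

One such rule keeps the step-size as long as a sufficient decrease test holds and reduces it otherwise, without repeating the step. This idea was developed for deterministic problems by Konnov (\cite{Konnov}, 2018). Thang and Hai (\cite{TH}, 2022) proved convergence of a method of this kind, Algorithm GDA, for quasiconvex programming on unbounded sets. A rule that also allows increases was given by Hoai et al.\ (\cite{Hoai}, 2026). Thang and Hai also proposed a stochastic version, Algorithm SGDA, which applies the test to the sampled loss. They used it as a heuristic for training neural networks, and we know of no convergence analysis of it.

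The closest results concern the stochastic Armijo line-search of Vaswani et al.\ (\cite{V19}, 2019). It converges under interpolation, that is, when all sampled losses share a minimizer; see Galli et al.\ (\cite{Galli}, 2026) for recent work in that regime. Without interpolation, Vaswani et al.\ (\cite{V22}, 2022) showed that in general it reaches only a neighborhood of the solution. Exact convergence has been obtained by building an extra decreasing factor into a line-search or Polyak step. This factor is prescribed in \cite{V22,Orvieto} and computed from accumulated quantities in \cite{Jiang}. The older rule of Kesten (\cite{Kesten}, 1958) reduces the step-size when it detects oscillation. SGDA has none of these devices, since its test measures curvature rather than noise.

In this paper, we ask where the iterates of SGDA go when the labels are noisy, and answer this for linear regression with Gaussian noise. If the features are unbounded, the test fails infinitely often, so the extreme observations generate a step-size schedule. Heavier tails give a faster decay. Gaussian features give step-sizes of order $1/\log k$, which is the known critical scale for prescribed schedules in stochastic approximation \cite{Benaim} and simulated annealing \cite{Hajek}. Our main theorem covers light, Gaussian and heavy tails with one formula for the set of limit points.

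The proof compares the time spent at each step-size with the probability of a large excursion. This is the viewpoint of large deviations, developed for constant step-sizes by Azizian et al.\ (\cite{Azizian}, 2024). Their assumption of sub-Gaussian gradient noise fails here. In fact, for Gaussian features the stationary law at a constant step-size has polynomial tails \cite{GSZ}. In addition, the rare observations that can throw the iterate far away are the same ones that change the step-size. We deal with both difficulties by conditioning on the features and bounding the resulting covariance from both sides.

Section 2 sets up the problem and gives estimates for a fixed step-size. Section 3 contains the main theorem and the convergence rates. Section 4 works out examples, Section 5 treats mini-batching and averaging, and Section 6 concludes.

\section{Preliminaries}

Throughout, an observation is a pair $(a,b)\in\R^m\times\R$ with $b=\ip{a}{x^*}+\varepsilon$. The noise $\varepsilon\sim N(0,s^2)$, $s>0$, is independent of $a$. We assume that $\E\|a\|^2<\infty$ and that $\Sigma:=\E[aa^\top]$ has least eigenvalue $\mu>0$. A batch $\xi$ consists of $B\ge1$ independent observations. We consider the problem
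\begin{equation}\label{LS}
\min_{x\in\R^m} f(x):=\E f_\xi(x),\qquad f_\xi(x):=\frac1{2B}\sum_{i=1}^B\big(\ip{a_i}{x}-b_i\big)^2. \tag{LS}
\end{equation}
Thus $f(x)=\frac12s^2+\frac12\ip{x-x^*}{\Sigma(x-x^*)}$. In all lemmas and proofs we translate so that $x^*=0$. Then
\[
\nabla f_\xi(x)=Hx-\zeta,\qquad H:=\frac1B\sum_{i=1}^B a_ia_i^\top,\qquad \zeta:=\frac1B\sum_{i=1}^B\varepsilon_ia_i .
\]
Given the features, $\zeta\sim N(0,vH)$ with $v:=s^2/B$. Matrix norms are operator norms, and $\E[X;A]$ means $\E[X\mathbf 1_A]$. The letter $C$ denotes positive constants that may change from line to line. They never depend on the current step-size, the current point or a running index.

\begin{definition}
Let $p(T):=\PP(\|a\|^2>T)$ and $q(T):=\PP(\|H\|>T)$. The \emph{tail rate} of the features is
\[
\gamma:=\lim_{T\to\infty}\frac{-\log p(T)}{T}\in[0,\infty],
\]
when this limit exists. Bounded features have $\gamma=\infty$. The features are \emph{regular} if there is $K>0$ such that
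\begin{equation}\label{reg}
\E\big[\|a\|^2;\|a\|^2>T\big]\le KTp(T)\qquad\forall T\ge1 .
\end{equation}
\end{definition}

Condition \eqref{reg} says that when $\|a\|^2$ exceeds a level, it does so by a bounded factor on average. Every hypothesis on $\gamma$ below includes the existence of the limit.

\begin{lemma}\label{tails}
\begin{itemize}
\item[\textup{(i)}] We have $p(BT)\le q(T)\le Bp(T)$. If $\gamma$ exists, then $-\log q(T)/T\to B\gamma$, and $\E e^{u\|H\|}<\infty$ for $u<B\gamma$.
\item[\textup{(ii)}] If $0<\gamma<\infty$, the features are regular.
\item[\textup{(iii)}] If the features are regular, then $\E[\|H\|;\|H\|>T]\le CTq(T)$ for $T\ge1$, and there is $\delta>0$ such that
\begin{equation}\label{poly}
p(T)\le CT^{-1-\delta}\qquad\forall T>0 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Note that $\|a_1\|^2/B\le\|H\|\le\frac1B\sum_i\|a_i\|^2\le\max_i\|a_i\|^2$. This gives the two inequalities, and $\E e^{u\|H\|}\le(\E e^{u\|a\|^2/B})^B<\infty$ for $0\le u<B\gamma$. The limit follows from Markov's inequality and $q(T)\ge p(BT)$.

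(ii) The left side of \eqref{reg} is at most $2Tp(T)+\int_{2T}^\infty p$. For large $T$, the integral is at most $e^{-3\gamma T/2}\le p(T)$. On bounded intervals, $p$ is bounded away from zero.

(iii) By \eqref{reg} at the level $BT$,
\[
\E[\|H\|;\|H\|>T]\le BTq(T)+B\,\E\big[\|a\|^2;\|a\|^2>BT\big]\le(B+KB^2)Tq(T).
\]
The function $G(T):=\int_T^\infty p$ satisfies $G(T)\le KTp(T)=-KTG'(T)$ for almost every $T\ge1$. Hence $T^{1/K}G(T)$ is nonincreasing on $[1,\infty)$. Since $p(2T)\le G(T)/T$, we get \eqref{poly} with $\delta=1/K$.
\end{proof}

Clearly \eqref{poly} also holds when $\gamma=\infty$. Next, consider the \emph{chain with step-size} $\lambda$,
\begin{equation}\label{chain}
y_{n+1}=(I-\lambda H_n)y_n+\lambda\zeta_n ,
\end{equation}
driven by independent batches. We write $y_n=\Pi_ny_0+w_n$, where $\Pi_n:=(I-\lambda H_{n-1})\cdots(I-\lambda H_0)$ and $w_n$ is the chain started at $0$.

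\begin{definition}
Let $t\in(0,2)$. A batch is \emph{$t$-tame} if $\lambda\|H\|\le t$. The \emph{$t$-tame chain} is the chain \eqref{chain} with every batch conditioned to be $t$-tame.
\end{definition}

This conditioning does not affect the noises $\varepsilon_i$. A tame batch satisfies $\|I-\lambda H\|\le1$, so $\|\Pi_ny_0\|$ is nonincreasing along a tame chain. It is classical that for $B=1$ and small $\lambda$ the stationary covariance of \eqref{chain} is close to $\frac12\lambda s^2I$ \cite{Widrow}. We need a version of this fact that holds for each sequence of features.

\begin{lemma}\label{cov}
Fix $t\in(0,2)$, and assume that $\lambda$ is sufficiently small or that $q(t/\lambda)=0$. In the $t$-tame chain, given the features, $w_n\sim N(0,vP_n)$ with
\begin{equation}\label{sandwich}
\frac\lambda2\big(I-\Pi_n\Pi_n^\top\big)\preceq P_n\preceq\frac{\lambda}{2-U_n}I,\qquad U_n:=\max_{i<n}\lambda\|H_i\|\le t .
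\end{equation}
Moreover, with $\beta:=(2-t)\mu/2$, for all $n\ge1$ and $u>0$,
\begin{equation}\label{basic}
\E\|\Pi_n\|^2\le me^{-\beta\lambda n},\qquad \E\|w_n\|^2\le C\lambda,\qquad \PP(\|w_n\|>u)\le Ce^{-u^2/(C\lambda)} .
\end{equation}
\end{lemma}

\begin{proof}
Put $M_i:=I-\lambda H_i$ and $D_i:=I-\Pi_i\Pi_i^\top$. Then $P_0=D_0=0$ and
\[
P_{i+1}=M_iP_iM_i+\lambda^2H_i,\qquad D_{i+1}=M_iD_iM_i+(I-M_i^2).
\]
For $i<n$ we have $(2-U_n)\lambda H_i\preceq I-M_i^2\preceq2\lambda H_i$. By induction, $\frac\lambda2D_i\preceq P_i\preceq\frac{\lambda}{2-U_n}D_i$ for $i\le n$. This proves \eqref{sandwich}, and hence the last two bounds in \eqref{basic}.

Our assumption on $\lambda$ ensures that $\E[H\mid\lambda\|H\|\le t]\succeq\frac\mu2I$. Therefore $\E M_i^2\preceq(1-\beta\lambda)I$, and by independence $\E[\Pi_n^\top\Pi_n]\preceq(1-\beta\lambda)^nI$. Taking the trace gives the first bound.
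\end{proof}

The two sides of \eqref{sandwich} differ by the factor $2/(2-U_n)$. The next lemma shows that, in the range we need, large values of $U_n$ are too rare for this factor to matter.

\begin{lemma}\label{sharp}
Let $\gamma<\infty$, $t\in(0,2)$ and $r>s\sqrt{\gamma t}$. There is $\theta_0>B\gamma t$ such that, for all small $\lambda$, the $t$-tame chain satisfies $\sup_n\PP(\|w_n\|>r)\le e^{-\theta_0/\lambda}$.
\end{lemma}

\begin{proof}
For $\gamma=0$ this follows from \eqref{basic}. Let $\gamma>0$. Since $t<2$ and $r^2/v>B\gamma t$, we can choose $r'\in(0,r)$ and $\theta_1$ with
\[
B\gamma t<\theta_1<\min\{r'^2/v,\ 2B\gamma\}.
\]
Let $L:=\lceil\lambda^{-3}\rceil$, and first take $n\le L$. Given the features, $\|w_n\|^2$ is stochastically dominated by $v\lambda\chi_m^2/(2-U_n)$. With $\omega:=\theta_1v/r'^2<1$, we have $\PP(\chi^2_m>u)\le Ce^{-\omega u/2}$. Hence
\[
\PP(\|w_n\|>r')\le C\,\E\exp\Big(-\frac{\theta_1(2-U_n)}{2\lambda}\Big)
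\le Ce^{-\theta_1/\lambda}\sum_{i<n}\E e^{\theta_1\|H_i\|/2}\le CLe^{-\theta_1/\lambda}.
\]
The last step uses $\theta_1/2<B\gamma$, Lemma \ref{tails}(i), and the fact that a batch is tame with probability at least $1/2$.

For $n>L$, write $w_n=\Pi'w_{n-L}+w'$, where $(\Pi',w')$ is distributed as $(\Pi_L,w_L)$ and is independent of $w_{n-L}$. By \eqref{basic}, $\PP(\|\Pi'w_{n-L}\|>r-r')\le Ce^{-\beta/\lambda^2}$. So any $\theta_0\in(B\gamma t,\theta_1)$ has the required property.
\end{proof}

Finally, we recall two standard facts.

\begin{proposition}[{\cite[Chapter 2]{HH}}]\label{mart}
Let $(\mathcal F_k)$ be a filtration.
\begin{itemize}
\item[\textup{(i)}] If $A_k\in\mathcal F_{k+1}$ and $\sum_k\PP(A_k\mid\mathcal F_k)=\infty$ almost surely, then almost surely infinitely many $A_k$ occur.
\item[\textup{(ii)}] If $d_k$ is $\mathcal F_{k+1}$-measurable, $\E[d_k\mid\mathcal F_k]=0$ and $\sup_k\E[d_k^2\mid\mathcal F_k]<\infty$ almost surely, then $\sum_{k<n}d_k=o(n)$ almost surely.
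\end{itemize}
\end{proposition}

\section{Main results}

\begin{algorithm}[Algorithm SGDA \cite{TH}, for Problem \eqref{LS}]\mbox{}\\
\textbf{Step 0.} Take any $x^0\in\R^m$, $\lambda_0>0$ and $\sigma,\kappa\in(0,1)$.\\
\textbf{Step 1.} For $k=0,1,\dots$, draw a fresh batch $\xi^k$, and put $g^k:=\nabla f_{\xi^k}(x^k)$ and $x^{k+1}:=x^k-\lambda_kg^k$. If
\begin{equation}\label{test}
f_{\xi^k}(x^{k+1})\le f_{\xi^k}(x^k)-\sigma\ip{g^k}{x^k-x^{k+1}},
\end{equation}
put $\lambda_{k+1}:=\lambda_k$. Otherwise put $\lambda_{k+1}:=\kappa\lambda_k$.
\end{algorithm}

\begin{remark}
We omit the stopping rule $x^{k+1}=x^k$ of \cite{TH}. Up to a null event, it can only be triggered by a batch whose features all vanish. Put
\[
c:=2(1-\sigma)\in(0,2).
\]
Expanding the quadratic $f_\xi$ shows that a step of size $\lambda$ along the sampled gradient $g$ fails the test \eqref{test} if and only if
\begin{equation}\label{fail}
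\lambda\ip{g}{Hg}>c\|g\|^2 .
\end{equation}
In particular, a $c$-tame batch always passes. For $B\ge2$ the converse is false in general, and the outcome may depend on the current point and on the noise.
\end{remark}

\begin{theorem}\label{main}
Assume that the features have tail rate $\gamma\in[0,\infty]$, and that they are regular if $\gamma=0$. Let $\{x^k\}$ be generated by Algorithm SGDA. Then, almost surely, the set of limit points of $\{x^k\}$ is
\[
\big\{x\in\R^m:\ \|x-x^*\|\le\rho\big\},\qquad \rho:=s\sqrt{2(1-\sigma)\gamma},
\]
and $\limsup_k\|x^k-x^*\|=\rho$. In particular, almost surely,
\begin{itemize}
\item if $\gamma=0$, the sequence converges to $x^*$;
\item if $0<\gamma<\infty$, the sequence is bounded and does not converge;
\item if $\gamma=\infty$, the sequence is dense in $\R^m$.
\end{itemize}
\end{theorem}

We prepare the proof with four lemmas. The first bounds the probability of a failure from below, uniformly in the current point.

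\begin{lemma}\label{cone}
For each $\omega\in(0,1)$ there is $\pi_\omega>0$ such that, at any point $x$ and for any step-size $\lambda$, the test fails with probability at least $\pi_\omega\,p\big(c/(\omega\lambda)\big)^B$.
\end{lemma}

\begin{proof}
Partition the unit sphere into finitely many Borel sets, say $N$ of them, such that $\ip u{u'}\ge\sqrt\omega$ whenever $u,u'$ lie in the same set. Put $T:=c/(\omega\lambda)$ and $g_i:=(\ip{a_i}x-\varepsilon_i)a_i$. On $\{a_i\ne0\}$, the vector $u_i:=g_i/\|g_i\|=\pm a_i/\|a_i\|$ is almost surely defined. Some set $S$ of the partition satisfies $\PP(\|a_i\|^2>T,\ u_i\in S)\ge p(T)/N$.

With probability at least $(p(T)/N)^B$, this event occurs for all $i$. Then $g=\frac1B\sum_lg_l$ satisfies
\[
\ip{u_i}g\ge\frac{\sqrt\omega}B\sum_l\|g_l\|\ge\sqrt\omega\,\|g\|\qquad\forall i .
\]
The middle term is positive, so $g\neq0$. Hence $\ip g{Hg}=\frac1B\sum_i\|a_i\|^2\ip{u_i}g^2>T\omega\|g\|^2$, which is \eqref{fail}.
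\end{proof}

Let $h_j:=\lambda_0\kappa^j$. \emph{Phase} $j$ consists of the iterations $k$ with $\lambda_k=h_j$. Denote its first point by $z_j$ and its length by $\tau_j$, and put
\[
p_j:=p(c/h_j),\qquad q_j:=q(c/h_j)\le Bp_j .
\]
We give each phase its own infinite sequence of independent batches, of which the algorithm uses the first $\tau_j$. This does not change the law of $\{(x^k,\lambda_k)\}$. Phase $j$ is then an initial segment of the chain \eqref{chain} with $\lambda=h_j$ and $y_0=z_j$, and $z_{j+1}=y_{\tau_j}$. By \eqref{fail} and Lemma \ref{cone}, whatever $z_j$ is,
\begin{equation}\label{tau}
\PP(\tau_j\le n)\le nq_j,\qquad \E\tau_j\le\pi_\omega^{-1}\,p\big(c/(\omega h_j)\big)^{-B}.
\end{equation}
Since $p$ is right-continuous, phase $j$ is almost surely finite if $p_j>0$. It is infinite if $p_j=0$. So there is a last phase when $a$ is bounded, and $\lambda_k\to0$ when $a$ is unbounded.

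Failed steps are not undone, so the early phases can carry the iterates very far. The next lemma shows that a late phase forgets its starting point long before it ends.

\begin{lemma}\label{start}
Assume that $a$ is unbounded and \eqref{poly} holds. Put $\Lambda_j:=\log(1/p_j)$ and $\ell_j:=\lceil\Lambda_j^3/h_j\rceil$. Then $\sum_j\ell_jq_j<\infty$, and almost surely $\|z_j\|\le e^{\Lambda_j^2}$ for all large $j$. Moreover, for fixed $t\in(0,2)$ and large $j$, the $t$-tame chain with step-size $h_j$ satisfies
\begin{equation}\label{forget}
\E\|\Pi_{\ell_j}y_0\|^2\le h_j^2\qquad\text{whenever }\|y_0\|\le e^{\Lambda_j^2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{poly}, $1/h_j\le Ce^{\Lambda_j/(1+\delta)}$. Hence $\Lambda_j\ge\log(1/h_j)$ for large $j$, so $\Lambda_j$ grows at least linearly. Also $\ell_jq_j\le C\Lambda_j^3e^{-\delta\Lambda_j/(1+\delta)}$ for large $j$, which is summable. By \eqref{basic}, the left side of \eqref{forget} is at most $m\exp(2\Lambda_j^2-\beta\Lambda_j^3)$, which proves \eqref{forget}.

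To bound $z_j$, consider the unconditioned chain with $\lambda=h_j$. For a unit vector $u$, the norm $\|(I-\lambda H)u\|$ is at most $1-\frac\lambda2\ip u{Hu}$ if $\lambda\|H\|\le1$, and at most $1+\lambda\|H\|$ in any case. So, for large $j$,
\[
\E\|(I-\lambda H)u\|\le1-\frac{\lambda\mu}2+\frac{3\lambda}2\,\E[\|H\|;\lambda\|H\|>1]\le1-\frac{\lambda\mu}4 .
\]
Therefore, given $z_j$, the sequence $\|\Pi_nz_j\|$ is a nonnegative supermartingale, and $\E\|w_n\|\le4\E\|\zeta\|/\mu$ for all $n$.

Put $n_j:=j^2p_{j+1}^{-B}$. Each of the events
\[
\tau_j>n_j,\qquad \sup_n\|\Pi_nz_j\|>j^2\|z_j\|,\qquad \max_{1\le n\le n_j}\|w_n\|>j^2n_j
\]
has probability at most $C/j^2$. For the first we use \eqref{tau} with $\omega=\kappa$, for the second the maximal inequality, and for the third Markov's inequality and a union bound. By the Borel--Cantelli lemma, almost surely
\[
\|z_{j+1}\|\le j^2\|z_j\|+j^4p_{j+1}^{-B}\qquad\text{for all large }j .
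\]
Since $p_j$ is nonincreasing, the numbers $Z_j:=1+p_j^B\|z_j\|$ eventually satisfy $Z_{j+1}\le2j^4Z_j$. Thus $\log\|z_j\|\le B\Lambda_j+O(j\log j)$, which is less than $\Lambda_j^2$ for large $j$.
\end{proof}

We now show that long phases force excursions in every direction.

\begin{lemma}\label{lower}
\begin{itemize}
\item[\textup{(i)}] If $a$ is bounded, then almost surely every point of $\R^m$ is a limit point of $\{x^k\}$.
\item[\textup{(ii)}] Assume that $a$ is unbounded and \eqref{poly} holds, and let $\theta:=\limsup_jh_j\log(1/q_j)$. Then almost surely every $x$ with $\|x\|^2<v\theta$ is a limit point of $\{x^k\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix an open ball $D$ whose closure lies in the set in question. Since countably many such balls form a base of that set, it suffices to show that $D$ is almost surely visited infinitely often.

(i) In the last phase $q(c/\lambda)=0$, so the iterates form the $c$-tame chain. Condition on its starting point. By \eqref{basic}, there is $L$ with $\PP(\|\Pi_L\|\le\frac12)\ge\frac12$. On this event, \eqref{sandwich} gives $\frac{3\lambda}8I\preceq P_L\preceq\frac\lambda{2-c}I$. Hence $\PP(y_L\in D\mid y_0)$ is bounded away from zero on bounded sets of $y_0$. Since $\sup_n\E\|y_n\|^2<\infty$, Fatou's lemma gives $\liminf_i\|y_{iL}\|<\infty$ almost surely. So $\sum_i\PP(y_{(i+1)L}\in D\mid y_{iL})=\infty$, and Proposition \ref{mart}(i) applies.

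(ii) Let $r:=\sup_{x\in D}\|x\|$ and choose $r^2/v<\theta_1<\theta_2<\theta_3<\theta$. Let $j\to\infty$ along indices with $q_j\le e^{-\theta_3/h_j}$, and write
\[
\lambda:=h_j,\qquad \ell:=\ell_j,\qquad L:=\lceil\lambda^{-2}\rceil,\qquad N:=\lceil e^{\theta_2/\lambda}\rceil .
\]
By Lemma \ref{start}, $(\ell+NL)q_j\to0$. So, with probability tending to one, $\|z_j\|\le e^{\Lambda_j^2}$ and the first $\ell+NL$ batches of phase $j$ are $c$-tame. Condition on this event and on $z_j$. The points $Y_i:=y_{\ell+iL}$, $0\le i\le N$, are then iterates of phase $j$, and they come from the $c$-tame chain. By \eqref{forget} and \eqref{basic},
\begin{equation}\label{notfar}
\PP\Big(\max_{i\le N}\|Y_i\|>1/\lambda\Big)\le\lambda^2+C(N+1)\exp\Big(-\frac{(1/\lambda-1)^2}{C\lambda}\Big)\to0 .
\end{equation}

Suppose that $\|Y_i\|\le1/\lambda$. By \eqref{basic}, with probability at least $1/2$ the product of the next $L$ matrices $I-\lambda H_n$ has norm at most $\lambda^2$. Given $Y_i$ and such features, $Y_{i+1}$ is Gaussian. Its mean has norm at most $\lambda$, and by \eqref{sandwich} its covariance lies between $\frac12v\lambda(1-\lambda^4)I$ and $\frac{v\lambda}{2-c}I$. Its density on $D$ is therefore at least
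\[
(C\lambda)^{-m/2}\exp\Big(-\frac{(r+\lambda)^2}{v\lambda(1-\lambda^4)}\Big).
\]
So $\PP(Y_{i+1}\in D\mid Y_i)\ge e^{-\theta_1/\lambda}$ for small $\lambda$. By the Markov property, the probability that all $Y_i$ have norm at most $1/\lambda$ and avoid $D$ is at most $(1-e^{-\theta_1/\lambda})^N\to0$.

Together with \eqref{notfar}, this shows that phase $j$ visits $D$ with probability tending to one along our indices. Hence almost surely infinitely many phases visit $D$.
\end{proof}

For the opposite inclusion we must control batches of very large curvature, which may occur several times in one phase without failing the test.

\begin{lemma}\label{upper}
Assume that the features are unbounded and regular, and fix $t\in(c,2)$. Let $\{r_j\}$ and $\{\eta_j\}$ be bounded positive sequences with $\eta_j\ge j^2\sqrt{h_j}$ for large $j$. Let $\Phi_j(u):=\sup_n\PP(\|w_n\|>u)$ for the $t$-tame chain with step-size $h_j$. Suppose that, for some $j_0$,
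\begin{equation}\label{summable}
\sum_{j\ge j_0}\Big(\frac{\Phi_j(r_j)}{q(t/h_j)}+\ell_j\Phi_j(\eta_j)\Big)<\infty .
\end{equation}
Then almost surely, for all large $j$, we have $\tau_j\le j^3/q(t/h_j)$, and every iterate of phase $j$ has norm at most $\max\{r_{j-1}+\eta_{j-1},\,r_j+\eta_j\}+\eta_j$.
\end{lemma}

\begin{proof}
Let $j$ be large and write $\lambda,\ell,r,\eta$ for $h_j,\ell_j,r_j,\eta_j$. Call a batch \emph{wild} if $\lambda\|H\|>t$. Consider the chain \eqref{chain} from a point with $\|y_0\|\le e^{\Lambda_j^2}$, and let $W$ be the index of its first wild batch. We call $y_0,\dots,y_{W+1}$ a \emph{run}. A run can be generated from three independent objects: the geometric variable $W$, for which $\E(W+1)=1/q(t/\lambda)$; a $t$-tame chain, followed up to time $W$; and one batch conditioned to be wild. Call the run \emph{good} if
\begin{itemize}
\item[(a)] the first $\ell$ batches are $c$-tame, so that $W\ge\ell$, and $\|y_n\|\le\|y_0\|+\eta$ for $n\le\ell$;
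\item[(b)] $\|y_n\|\le r+\eta$ for $\ell\le n\le W+1$.
\end{itemize}

\emph{Step 1: a run is likely to be good.} By \eqref{basic} and \eqref{forget},
\begin{equation}\label{before}
\E\big[\|y_W\|^2\mid W=n\big]\le C\lambda\qquad\forall n\ge\ell .
\end{equation}
By Lemma \ref{tails}(iii), the wild batch satisfies $\E[\lambda\|H\|]\le C$ and $\E\|\lambda\zeta\|^2=\lambda^2v\,\E\operatorname{tr}H\le C\lambda$. It is independent of $(W,y_W)$, so $\E[\|y_{W+1}\|;W\ge\ell]\le C\sqrt\lambda$.

If the run is not good, then one of the following happens: one of the first $\ell$ batches is not $c$-tame; the tame chain has $\|w_n\|>\eta$ for some $n\le\ell$; it has $\|\Pi_\ell y_0\|>\eta$; it has $\|w_n\|>r$ for some $n\le W$; or $W\ge\ell$ and $\|y_{W+1}\|>\eta$. The total probability is at most
\[
e_j:=\ell q_j+\ell\,\Phi_j(\eta)+\frac{\lambda^2}{\eta^2}+\frac{\Phi_j(r)}{q(t/\lambda)}+\frac{C\sqrt\lambda}{\eta}.
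\]
By Lemma \ref{start} and our hypotheses, $\sum_je_j<\infty$.

\emph{Step 2: the wild batch fails the test with probability at least some $\pi_0>0$, independent of $j$ and $y_0$.} By \eqref{before} and $\PP(W<\ell)\le\ell q_j$, there is a constant $R$ with $\PP(\|y_W\|\le R\sqrt\lambda)\ge1/2$. Condition on such a point $y_W$ and on the features of the wild batch.

Let $t_1\ge\dots\ge t_m\ge0$ be the eigenvalues of $\lambda H$, so that $t_1>t$. Let $G_i$ be the coordinates of $\sqrt\lambda\,(Hy_W-\zeta)$ in a corresponding orthonormal eigenbasis. They are independent Gaussian variables with variance $vt_i$ and mean at most $t_iR$ in absolute value. By \eqref{fail}, the test fails exactly when
\[
\sum_i(t_i-c)G_i^2>0 .
\]
With probability at least $2^{-m}$, we have $|G_i|\le cR+\sqrt{vc}$ for all $i$ with $t_i<c$. The negative terms then add up to at least $-A$, where $A:=mc(cR+\sqrt{vc})^2$. Independently, and whatever the mean of $G_1$ is,
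\[
\PP\big((t_1-c)G_1^2>A\big)\ge\PP\Big(N(0,1)>\sqrt{A/((t-c)vt)}\Big)>0 .
\]
This proves the claim.

\emph{Step 3: a whole phase.} Suppose that $\|z_j\|\le e^{\Lambda_j^2}$, and cut the infinite chain of phase $j$ into successive runs. A good run ends at a point of norm at most $r+\eta\le e^{\Lambda_j^2}$. By the strong Markov property, Steps 1 and 2 then apply to the next run.

Let $E_i$ be the event that the first $i$ runs are good and their wild batches pass the test. Then $\PP(E_i)\le(1-\pi_0)^i$. If some run that starts before time $\tau_j$ is not good, and the first such run is number $i+1$, then $E_i$ holds. So this has probability at most $\sum_i(1-\pi_0)^ie_j=e_j/\pi_0$. Moreover, the total length of the first $j$ runs exceeds $j^3/q(t/\lambda)$ with probability at most $1/j^2$.

By the Borel--Cantelli lemma and Lemma \ref{start}, almost surely the following holds for all large $j$. All runs that start before $\tau_j$ are good, $E_j$ does not occur, and the first $j$ runs have total length at most $j^3/q(t/h_j)$. This gives the bound on $\tau_j$.

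By (a), the failure that ends phase $j$ has index between $\ell$ and $W$ in its run. So (b) gives $\|z_{j+1}\|\le r_j+\eta_j$. Consequently, for large $j$, each run of phase $j$ starts at a point of norm at most $\max\{r_{j-1}+\eta_{j-1},r_j+\eta_j\}$. Now (a) and (b) give the bound on the iterates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For bounded features, apply Lemma \ref{lower}(i). Otherwise \eqref{poly} holds, and Lemma \ref{tails}(i) gives $\theta=Bc\gamma$ in Lemma \ref{lower}(ii). Since $v\theta=s^2c\gamma=\rho^2$, almost surely every $x$ with $\|x\|<\rho$ is a limit point. This settles the case $\gamma=\infty$. As the set of limit points is closed, it remains to prove that $\limsup_k\|x^k\|\le\rho$ when $\gamma<\infty$.

In this case the features are unbounded and regular. Fix $r>\rho$ and $\eta>0$, and choose $t\in(c,2)$ with $s\sqrt{\gamma t}<r$. By Lemmas \ref{sharp} and \ref{tails}(i),
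\[
\frac{\Phi_j(r)}{q(t/h_j)}\le\exp\Big(-\frac{\theta_0-B\gamma t+o(1)}{h_j}\Big),\qquad \theta_0>B\gamma t .
\]
Also $\Lambda_j=O(1/h_j)$, so \eqref{basic} gives $\ell_j\Phi_j(\eta)\le Ch_j^{-4}e^{-\eta^2/(Ch_j)}$. Hence \eqref{summable} holds with $r_j=r$ and $\eta_j=\eta$. Lemma \ref{upper} yields $\limsup_k\|x^k\|\le r+2\eta$ almost surely. Let $r\downarrow\rho$ and $\eta\downarrow0$ along sequences.
\end{proof}

The criterion for convergence does not require the tail rate to exist.

\begin{corollary}\label{iff}
Assume that the features are regular. If $\log p(T)=o(T)$, then $x^k\to x^*$ almost surely. Otherwise, almost surely $\{x^k\}$ does not converge.
\end{corollary}

\begin{proof}
The first claim is the case $\gamma=0$ of Theorem \ref{main}. For the second, Lemma \ref{lower}(i) lets us assume that $a$ is unbounded. There are $\gamma'>0$ and arbitrarily large $T$ with $p(T)\le e^{-\gamma'T}$. For such a $T$, let $j$ be the first index with $c/h_j\ge T$. Then $T>\kappa c/h_j$, and $q_j\le Bp(T)\le Be^{-\gamma'\kappa c/h_j}$. Hence $\theta>0$ in Lemma \ref{lower}(ii), and the limit points fill a neighborhood of $x^*$.
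\end{proof}

Next, we determine the step-size schedule that the test generates, and the resulting rates.

\begin{corollary}\label{rates}
\begin{itemize}
\item[\textup{(i)}] If $0<\gamma<\infty$, then almost surely
\[
\liminf_k\lambda_k\log k=\kappa Bc\gamma,\qquad \limsup_k\lambda_k\log k=Bc\gamma .
\]
Moreover, $\|x^k-x^*\|^2\log k$ is bounded in probability. In particular, $x^k\to x^*$ in probability.
\item[\textup{(ii)}] If the features are regular and $p(T)=T^{-\alpha+o(1)}$ with $1<\alpha<\infty$, then almost surely
\[
\lambda_k=k^{-1/\alpha+o(1)},\qquad \limsup_k\frac{\log\big(f(x^k)-f(x^*)\big)}{\log k}=-\frac1\alpha .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Let $S_j:=\tau_0+\dots+\tau_j$, so that $\lambda_k=h_j$ for $S_{j-1}\le k<S_j$. By \eqref{tau} and the Borel--Cantelli lemma, for each $\omega\in(0,1)$, almost surely
\begin{equation}\label{taus}
\frac1{j^2q_j}\le\tau_j\le j^2p\big(c/(\omega h_j)\big)^{-B}\qquad\text{for all large }j .
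\end{equation}

(i) Letting $\omega\uparrow1$ in \eqref{taus} gives $h_j\log\tau_j\to Bc\gamma$. Hence $h_j\log S_j\to Bc\gamma$ and $h_j\log S_{j-1}\to\kappa Bc\gamma$, which proves the first claim.

Fix $0<\alpha_0<\kappa Bc\gamma$ and $\alpha_1>Bc\gamma$. For $k\ge k_0$, let $A_k$ be the event that $\|x^{k_0}\|\le R$ and $\alpha_0\le\lambda_i\log i\le\alpha_1$ for $k_0\le i\le k$. Choosing $k_0$ and then $R$ large, we can make $\PP(\bigcap_kA_k)$ arbitrarily close to one. The event $A_k$ and the pair $(x^k,\lambda_k)$ are measurable with respect to the $\sigma$-field $\mathcal F_k$ generated by $\xi^0,\dots,\xi^{k-1}$. Moreover,
\[
\E\big[\|x^{k+1}\|^2\mid\mathcal F_k\big]\le\big(1-2\mu\lambda_k+\lambda_k^2\E\|H\|^2\big)\|x^k\|^2+\lambda_k^2v\operatorname{tr}\Sigma .
\]
So, if $k_0$ is large, $V_k:=\E[\|x^k\|^2;A_k]$ satisfies
\[
V_{k+1}\le\Big(1-\frac{\mu\alpha_0}{\log k}\Big)V_k+\frac C{\log^2k}.
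\]
Since $1/\log k-1/\log(k+1)\le1/(k\log^2k)$, induction gives $V_k=O(1/\log k)$. Markov's inequality finishes the proof of (i).

(ii) Fix $t\in(c,2)$. By Lemma \ref{tails}(i), both $q_j$ and $q(t/h_j)$ are $h_j^{\alpha+o(1)}$, and $\ell_j=e^{O(j)}$. Take $r_j=\eta_j=j^2\sqrt{h_j}$. Then $\Phi_j(r_j)\le Ce^{-j^4/C}$ by \eqref{basic}, so \eqref{summable} holds. Lemma \ref{upper} and \eqref{taus} give $\tau_j=h_j^{-\alpha+o(1)}$. Hence $k=h_j^{-\alpha+o(1)}$ throughout phase $j$, which is the claim on $\lambda_k$. Lemma \ref{upper} also gives $\|x^k\|^2\le Cj^4h_j=k^{-1/\alpha+o(1)}$ in phase $j$.

Conversely, with probability tending to one, the first $\ell_j$ batches of phase $j$ are $c$-tame and $\|\Pi_{\ell_j}\|\le1/2$. Given $z_j$ and such features, the iterate $y_{\ell_j}$ is Gaussian with covariance at least $\frac38vh_jI$. So with probability tending to one, phase $j$ contains an iterate of norm at least $\sqrt{h_j}/j$. Almost surely this happens for infinitely many $j$. Since $f(x)-f(x^*)$ is comparable to $\|x\|^2$, the proof is complete.
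\end{proof}

\section{Examples}

We evaluate the results for three standard families of features, and then show that regularity cannot be dropped when $\gamma=0$.

\begin{example}\label{gauss}
Let $a\sim N(0,\Sigma)$. Then $\|a\|^2$ lies stochastically between $\|\Sigma\|\chi_1^2$ and $\|\Sigma\|\chi_m^2$, so $\gamma=1/(2\|\Sigma\|)$. The limit points form the ball of radius
\[
\rho=s\sqrt{(1-\sigma)/\|\Sigma\|},
\]
which is round however ill-conditioned $\Sigma$ is. The maximum of $f-f(x^*)$ on this ball is $\frac12\|\Sigma\|\rho^2=(1-\sigma)f(x^*)$. Hence, almost surely,
\[
\liminf_kf(x^k)=f(x^*),\qquad \limsup_kf(x^k)=(2-\sigma)f(x^*).
\]
The factor $2-\sigma$ is the same for all $m,\Sigma,s,B,\kappa,\lambda_0$ and $x^0$. By Corollary \ref{rates}(i), the iterates nevertheless converge to $x^*$ in probability.
\end{example}

\begin{example}
Let $a$ have density proportional to $\exp(-\|a\|^\nu)$, $\nu>0$. Then $p(T)$ is of order $T^{(m-\nu)/2}\exp(-T^{\nu/2})$, and the features are regular. Almost surely, the iterates converge if $\nu<2$, have a ball of radius $s\sqrt{2(1-\sigma)}$ as their set of limit points if $\nu=2$, and are dense in $\R^m$ if $\nu>2$. The step-sizes tend to zero in all three cases.
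\end{example}

\begin{example}
Let $a$ have a multivariate Student distribution with $\nu>2$ degrees of freedom. Then $p(T)$ is of order $T^{-\nu/2}$, and the features are regular. By Corollary \ref{rates}(ii), almost surely $f(x^k)-f(x^*)\le k^{-2/\nu+o(1)}$, and the exponent is exact. Heavier tails thus give faster convergence, and the rate approaches $1/k$ as $\nu\downarrow2$. For $\nu\le4$, the stochastic gradient has infinite variance at every $x\ne x^*$.
\end{example}

\begin{example}
Let $m=B=1$, and let $a^2$ take the values $T_n:=2^{3^n}$ with probabilities proportional to $T_n^{-2}$. Since $T_{n+1}=T_n^3$, we have $p(T)\ge T^{-6}/C$ for large $T$, so $\gamma=0$. Up to a null event, the test fails exactly when $\lambda a^2>c$, regardless of the noise.

For large $n$, let $j$ be the first index with $c/h_j\ge T_n$, so that $h_j>\kappa c/T_n$. The observation that ends phase $j$ has $a^2\ge T_n^3$. Given the features and all earlier noises, $z_{j+1}$ is Gaussian with standard deviation $sh_j|a|\ge s\kappa c\,T_n^{1/2}$. Hence $\PP(|z_{j+1}|>T_n^{1/4})\to1$, and the iterates are almost surely unbounded.
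\end{example}

\section{Applications to machine learning}

Two common ways to reduce the noise of a stochastic gradient method are to enlarge the batches and to average the iterates. For SGDA they have very different effects.

\subsection{Mini-batch training}

At a fixed step-size, a batch of size $B$ divides the variance of the gradient by $B$. It also makes the test harder to fail. When $0<\gamma<\infty$, Corollary \ref{rates}(i) shows that the step-sizes of SGDA are proportional to $B$. The two effects cancel exactly, and no fixed batch size shrinks the ball in Theorem \ref{main}. The only parameter of the algorithm that controls the radius is the Armijo constant $\sigma$.

\subsection{Averaged iterates for least-squares regression}

Let $\bar x^n:=\frac1n\sum_{k<n}x^k$. Polyak and Juditsky \cite{PJ} proved that averaging is asymptotically efficient for suitable deterministic, slowly varying step-sizes. The step-sizes of SGDA are random and change by jumps. However, the boundedness given by Theorem \ref{main} allows us to use the same kind of summation by parts.

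\begin{theorem}\label{avg}
Assume the hypotheses of Theorem \ref{main} with $\gamma<\infty$, and let $\E\|a\|^4<\infty$. Then, for any $x^0,\lambda_0,\sigma,\kappa$ and $B$, we have $\frac1n\sum_{k<n}\|x^k-x^*\|^2\to0$ almost surely, and
\[
\sqrt{Bn}\,(\bar x^n-x^*)\longrightarrow N(0,s^2\Sigma^{-1})\qquad\text{in distribution.}
\]
\end{theorem}

\begin{proof}
Let $H_k,\zeta_k$ correspond to the batch $\xi^k$. Almost surely, $\{x^k\}$ is bounded and $\lambda_k\to0$. A failure at step $k$ implies $\lambda_{k+1}>\kappa c/\|H_k\|$. Since $\E\|H\|^2<\infty$, it follows that almost surely
\[
\frac1{\lambda_n}\le\max\Big\{\frac1{\lambda_0},\ \max_{k<n}\frac{\|H_k\|}{\kappa c}\Big\}=o(\sqrt n).
\]
As $1/\lambda_k$ is nondecreasing, summation by parts gives, for every bounded sequence $\{u_k\}$,
\begin{equation}\label{abel}
\Big\|\sum_{k<n}\frac{u_k-u_{k+1}}{\lambda_k}\Big\|\le\frac{2\sup_k\|u_k\|}{\lambda_n}=o(\sqrt n).
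\end{equation}
Now consider the identity
\[
2\sum_{k<n}\ip{g^k}{x^k}=\sum_{k<n}\frac{\|x^k\|^2-\|x^{k+1}\|^2}{\lambda_k}+\sum_{k<n}\lambda_k\|g^k\|^2 .
\]
We have $\|g^k\|^2\le2\|H_k\|^2\sup_i\|x^i\|^2+2\|\zeta_k\|^2$. By \eqref{abel}, the strong law of large numbers and $\lambda_k\to0$, the right side is $o(n)$ almost surely. Proposition \ref{mart}(ii) applies to $d_k:=\ip{g^k-\Sigma x^k}{x^k}$. Hence $\sum_{k<n}\ip{\Sigma x^k}{x^k}=o(n)$, which proves the first claim.

Summing $g^k=(x^k-x^{k+1})/\lambda_k$, we obtain
\[
n\,\Sigma\bar x^n=\sum_{k<n}\zeta_k-\sum_{k<n}(H_k-\Sigma)x^k+\sum_{k<n}\frac{x^k-x^{k+1}}{\lambda_k}.
\]
The last sum is $o(\sqrt n)$ by \eqref{abel}. The middle sum is a martingale whose predictable quadratic variation satisfies $Q_n\le C\sum_{k<n}\|x^k\|^2=o(n)$. Stop it just before this variation exceeds $\eta^3n$. Chebyshev's inequality shows that the unstopped sum has norm greater than $\eta\sqrt n$ with probability at most $\eta+\PP(Q_n>\eta^3n)$, for every $\eta>0$. So it is $o(\sqrt n)$ in probability. Finally, the $\zeta_k$ are independent and identically distributed with mean zero and covariance $s^2\Sigma/B$. The central limit theorem completes the proof.
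\end{proof}

Here $Bn$ is the number of observations, and $s^2\Sigma^{-1}$ is the inverse Fisher information. Averaged SGDA therefore has the same limit law as the ordinary least-squares estimator, with no tuning. This includes Example \ref{gauss}, where the iterates themselves almost surely do not converge.

\section{Conclusion}

We determined the set of limit points of Algorithm SGDA for linear regression with Gaussian noise. It is a Euclidean ball whose radius depends only on the noise level, the Armijo constant and the tail rate of the features. Bounded features, for which the sampled losses are uniformly smooth, give dense iterates. Regular features with heavier than Gaussian tails make the test generate a convergent schedule by itself. The proofs use the quadratic loss, the Gaussian noise and the absence of constraints. The shape of the limit set for other losses or noise laws, and for the projected algorithm, remains open.

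\end{document}
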